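# ROUGH THRESHOLDS: SHARP CONVERGENCE CONDITIONS FOR ADAPTIVE LINEARIZED BREGMAN ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized Bregman iterations train sparse models by soft-thresholding accumulated gradients, and sparsity can be steered by changing the threshold $\lambda_t$ during training. For nonconvex losses, the iterates are known to converge if $\lambda_t=\lambda_\infty+O(t^q)$ with $q<-3/2$. We determine the exact exponent. For smooth semi-algebraic or analytic losses, $q<-1/2$ suffices and $q=-1/2$ does not. The constant $\lambda_\infty$ may moreover be replaced by any tame schedule of at most linear growth, such as $1+t^{-0.01}$, $\sqrt t$ or $t$. The limit is then stationary for an $\ell_1$-penalized loss whose weight is given by the slope of the schedule. In this regime the objective moves and the trajectory can have infinite length, so we replace the finite-length argument by one based on Lipschitz selections and Young integration. If only the Kurdyka–Łojasiewicz condition of the earlier result is assumed, the exact exponent is $-1$.

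## 1 INTRODUCTION

### 1.1 BACKGROUND

Linearized Bregman (LinBreg) iterations were developed for compressed sensing (Yin et al., 2008) and brought to sparse neural network training by Bungert et al. (2022). They are a lazy form of mirror descent. A linearly growing threshold gives a form of regularized dual averaging (Xiao, 2010), and power-law thresholds were studied by Chao & Cheng (2019). Aloradi et al. (2026) and Anonymous (2027) adapt the threshold online in order to reach a prescribed sparsity.

For nonconvex losses, convergence of the iterates is usually derived from a Kurdyka–Łojasiewicz (KŁ) inequality (Kurdyka, 1998; Attouch et al., 2013), which bounds the length of the trajectory. Benning et al. (2021) carried this out for LinBreg by means of a surrogate functional.

### 1.2 CONVERGENCE UNDER PERTURBATIONS

The result closest to ours is Proposition 1 of Anonymous (2027). It assumes a KŁ inequality of power type for the surrogate, as holds for semi-algebraic losses, and proves convergence to a stationary point when $|\lambda_t-\lambda_\infty|\le Ct^q$ with $q<-3/2$.

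For perturbed gradient methods, the Łojasiewicz technique tolerates errors of order $t^{-1-\delta}$ per unit time; see Huang & Takáč (2001) for flows, and Dereich & Kassing (2021) and Li et al. (2023) for stochastic and incremental methods. Dereich & Kassing (2022) give a diffusion that fails to converge at the corresponding borderline. Finer geometry was used by Lai & Song (2025) and Chzhen & Schechtman (2026), who apply Lipschitz stratifications to prove convergence of the subgradient method with steps of order $1/k$. These works concern a fixed objective and do not cover a moving threshold.

### 1.3 CONTRIBUTIONS

(I) For tame losses, we prove convergence of the iterates whenever $\lambda_t=\ell(t)+O(t^q)$ with $q<-1/2$, where $\ell$ is a tame schedule of at most linear growth. The deviations from $\ell$ may be adversarial and non-summable, and $\lambda_t$ need not converge.

(II) Under exactly the assumptions on the loss made by Anonymous (2027), we improve $q<-3/2$ to $q<-1$.

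(III) We show by two planar examples that both exponents are sharp. In particular, (I) does not follow from the KŁ condition.

## 2 MIRROR DESCENT WITH A MOVING THRESHOLD

### 2.1 LINEARIZED BREGMAN ITERATIONS

We write $|\cdot|$ for the Euclidean norm, $\Delta a_t=a_{t+1}-a_t$, and $\operatorname{sign}0=0$. The letter $C$ denotes positive constants that may change from line to line. For a loss $\mathcal L:\mathbb R^d\to\mathbb R$, the iteration is

$$p_{t+1}=p_t-\tau\nabla\mathcal L(\theta_t),\qquad \theta_t=\operatorname{sign}(p_t)\max\{|p_t|-\lambda_t,0\},\tag{1}$$

where the second formula acts coordinatewise. Thus $p_t=\theta_t+\lambda_tg_t$ with $g_t\in\partial|\cdot|_1(\theta_t)$. We keep the standing hypotheses of Anonymous (2027).

**Assumption 1.** *The loss $\mathcal L\ge0$ has an $L$-Lipschitz gradient and bounded sublevel sets, $0<\tau<2/L$, and $\lambda_t>0$ for all $t$.*

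### 2.2 TAME LOSSES AND ROUGH PARAMETER SEQUENCES

Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps *definable* (van den Dries & Miller, 1996). The reader may take this to mean semi-algebraic. A larger choice contains all real power functions and all real-analytic functions restricted to compact cubes.

**Assumption 2.** *The restriction of $\mathcal L$ to each compact cube is definable.*

**Assumption 3.** *There are a bounded definable function $\mu:[1,\infty)\to[0,\infty)$ and $q<-1/2$ such that $n_t:=\lambda_t-\tau\sum_{k=1}^{t-1}\mu(k)$ satisfies*

$$|n_t-n_s|\le Cs^q\sqrt{t-s}\qquad\text{for }1\le s<t\le2s.$$

The limit $\mu_\infty=\lim_{t\to\infty}\mu(t)$ exists by o-minimality. The rate $\mu$ determines the moving objective

$$F(t,y):=\mathcal L(y)+\mu(t)|y|_1.$$

### 2.3 CONVERGENCE ANALYSIS

All proofs are in the appendix. We start from a one-step estimate. It refines Lemma 1 of Anonymous (2027) by retaining the Bregman term

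$$D_t:=\lambda_{t+1}\big(|\theta_t|_1-\langle g_{t+1},\theta_t\rangle\big)=\lambda_{t+1}\sum_i|\theta_{t,i}|\,|\Delta g_{t,i}|.$$

**Lemma 1.** *Under Assumptions 1 and 3 the iterates are bounded, and with $\rho=\frac12(1-\tau L/2)$,*

$$\tau F(t,\theta_{t+1})+\rho|\Delta\theta_t|^2+D_t\le\tau F(t,\theta_t)+Ct^{2q}.$$

Adding these errors from $s$ to $2s$ gives $s^{2q+1}$, which is too large for a convergence proof once $q\ge-1$. The central point of this paper is that, for a definable loss, the errors do not add up in this way.

**Lemma 2.** *Under Assumptions 1–3 there are a bounded definable function $c$ and $\delta>0$ such that $E_t:=\tau t\,(F(t,\theta_t)-c(t))$ tends to $0$ and, for all large $s$ and $s<t\le2s$,*

$$E_t+C^{-1}|\theta_t-\theta_s|^2\le E_s+Cs^{-\delta}.$$

So $(\theta_{2^j})_j$ is a descent sequence up to geometrically small errors. This leads to our main result.

**Theorem 1.** *Under Assumptions 1–3 the iterates converge to a point $\theta_\infty$, with $|\theta_t-\theta_\infty|=O((\log t)^{-\gamma})$ for some $\gamma>0$, and*

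$$0\in\nabla\mathcal L(\theta_\infty)+\mu_\infty\,\partial|\cdot|_1(\theta_\infty),\qquad \mu_\infty=\lim_{t\to\infty}\frac{\lambda_t}{\tau t}.$$

*Assumption 3 holds whenever $\lambda_t=\ell(t)+O(t^q)$ with $q<-1/2$ and a definable $\ell(t)=O(t)$. In particular, $|\lambda_t-\lambda_\infty|=O(t^q)$ with $q<-1/2$ implies $\theta_t\to\theta_\infty$ and $\nabla\mathcal L(\theta_\infty)=0$.*

**Remark 1.** A bounded threshold forces the full gradient to vanish at the limit, including on inactive coordinates. Linear growth removes this restriction. Since $|p_{t,i}|/\lambda_t\to|\partial_i\mathcal L(\theta_\infty)|/\mu_\infty$, every coordinate for which this ratio is below $1$ is eventually exactly zero.

**Remark 2.** Assumption 3 concerns only the realized sequence, so $\lambda_t$ may depend on the iterates in any way. The theorem therefore covers any controller clipped to a tube $\ell(t)\pm Ct^q$. We do not claim that the unclipped TopK and SGap rules of Anonymous (2027) always stay in such a tube.

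Without definability we use the surrogate of that paper,

$$\mathcal F(\theta,g)=\mathcal L(\theta)+\tfrac{\lambda_\infty}{\tau}\big(|\theta|_1-\langle\theta,g\rangle\big)\quad\text{if }|g|_\infty\le1,\qquad\mathcal F=+\infty\quad\text{otherwise},$$

together with its Assumption 2:

**(KŁ)** *For each $\bar\xi\in\operatorname{dom}\mathcal F$ there are $\alpha\in[0,1)$ and $C,\eta>0$ such that $(\mathcal F(\xi)-\mathcal F(\bar\xi))^\alpha\le C\operatorname{dist}(0,\partial\mathcal F(\xi))$ whenever $|\xi-\bar\xi|<\eta$ and $0<\mathcal F(\xi)-\mathcal F(\bar\xi)<\eta$.*

**Theorem 2.** *If Assumption 1 and (KŁ) hold and $|\lambda_t-\lambda_\infty|=O(t^q)$ with $q<-1$, then $\theta_t$ converges to a stationary point of $\mathcal L$.*

### 2.4 SHARPNESS OF THE EXPONENTS

**Proposition 1.** *In each of the following cases there is a loss on $\mathbb R^2$ such that, for every $0<\tau<2/L$, some run of (1) satisfies Assumption 1 and does not converge.*

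*(a) The loss is semi-algebraic and $\lambda_t=1+O(t^{-1/2})$.*

*(b) Condition (KŁ) holds and $\lambda_t=1+O(t^{-1})$.*

## 3 CONCLUSIONS

The critical decay exponent for fluctuations of the threshold is $-1$ under the KŁ condition and $-1/2$ for tame losses. In the tame case the threshold may also drift along a schedule. Our analysis uses exact gradients and a smooth loss, and its constants are not explicit.

## APPENDIX

## A THEORY AND PROOFS

We freely use definable choice, $C^1$ cell decomposition, and the monotonicity and uniform finiteness theorems for definable families (van den Dries & Miller, 1996). We also use four published facts.

**(F1) Growth** (ibid.). A definable $f$ on a half-line satisfies $|f'(t)|\le C|f(t)|/t$ for large $t$. If $f$ is bounded, then $|f(t)-f(\infty)|+t|f'(t)|=O(t^{-\gamma})$ for some $\gamma>0$.

**(F2) Preparation** (van den Dries & Speissegger, 2002, Theorem 2.1). For definable $f:\mathbb R^m\times\mathbb R\to\mathbb R$, the domain has a finite definable cover on each piece of which $f(a,b)=|b-f_1(a)|^rf_2(a)U(a,b)$, with $r\in\mathbb R$, definable $f_1,f_2,U$, and $|U-1|<1/2$.

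**(F3) Limits** (Lion & Speissegger, 2004; van den Dries, 2005). A Hausdorff limit of compact sets of dimension less than $k$, taken from one bounded definable family, is definable and has dimension less than $k$.

**(F4) Selection** (Fefferman & Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits a $1$-Lipschitz selection, then the whole space admits a $C_d$-Lipschitz selection.

### A.1 LOSS DECAY AND BOUNDEDNESS

*Proof of Lemma 1.* Since $\langle g_t,\theta_t\rangle=|\theta_t|_1$ and $\langle g_t,\theta_{t+1}\rangle\le|\theta_{t+1}|_1$,

$$-\tau\langle\nabla\mathcal L(\theta_t),\Delta\theta_t\rangle=\langle\Delta p_t,\Delta\theta_t\rangle\ge|\Delta\theta_t|^2+\Delta\lambda_t\big(|\theta_{t+1}|_1-|\theta_t|_1\big)+D_t.$$

Insert $\Delta\lambda_t=\tau\mu(t)+\Delta n_t$. The inequality follows from $L$-smoothness and $\sqrt d\,|\Delta n_t||\Delta\theta_t|\le\rho|\Delta\theta_t|^2+Ct^{2q}$.

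If $\mu$ is eventually nonincreasing, then so is $F(\cdot,y)$. Otherwise $\mu$ is eventually positive and increasing, and $F(\cdot,y)/\mu$ is nonincreasing. As $\sum t^{2q}<\infty$, the sequence $F(t,\theta_t)\ge\mathcal L(\theta_t)$ is bounded in both cases. Hence the iterates are bounded. □

### A.2 TEST FIELDS

In A.2–A.4, Assumptions 1–3 hold. Let $K$ be a compact cube centered at $0$ that contains the iterates, and let $N=2^d$. For a bounded definable $c:[1,\infty)\to\mathbb R$ put

$$E(t,y)=\tau t\,(F(t,y)-c(t)),\qquad G(t,y)=\tau t\,(\nabla\mathcal L(y)+\mu(t)\operatorname{sign}y).$$

We will test (1) against Lipschitz vector fields along which the derivative of $E$ is controlled. Fields of this kind originate in Lipschitz stratification theory (Mostowski, 1985; Parusiński, 1994). We obtain them from (F4), which reduces their construction to $N$ points at a time.

For $t\ge1$ and $(x,u)\in\mathbb R^d\times\mathbb R$, let $\mathcal A(t,x,u)$ be the set of $(v,\omega)\in\mathbb R^d\times\mathbb R$ with the following property. For all $y_1,\dots,y_N\in K$ there are $w_1,\dots,w_N\in\mathbb R^d$ such that, for all indices,

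$$\begin{gathered}|w_j-w_k|\le|y_j-y_k|,\qquad|w_{j,i}|\le|y_{j,i}|,\qquad|w_j-v|\le|y_j-x|,\\|\langle w_j,G(t,y_j)\rangle-\omega|\le|E(t,y_j)-u|.\end{gathered}\tag{2}$$

These sets form a definable family. Each is convex, symmetric and contains $0$. Changing $c$ only shifts $u$.

The next estimate is of a known type (cf. Halupczok & Yin, 2018).

**Lemma 3.** *For definable $f(a,b)$, $b\in\mathbb R$, there are $C$ and a definable family of nonempty finite sets $B_a$ such that, off $B_a$, the function $f(a,\cdot)$ is $C^1$, has locally constant sign, and satisfies $|\partial_bf|\le C|f|/\operatorname{dist}(b,B_a)$.*

*Proof.* Apply (F2). Choose $B_a$ to contain $0$ and all centers $f_1(a)$, and so that each complementary interval lies in one piece, with $\partial_bU$ continuous, monotone and of constant sign there. On one side of $b$ the function $|\partial_bU|$ is at least $|\partial_bU(a,b)|$. Integration gives $|\partial_bU(a,b)|\operatorname{dist}(b,B_a)\le1$. Take $C=2+\max|r|$. □

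**Lemma 4.** *Let $t(a)\ge1$ and $z(a,b)=(x,u)\in\mathbb R^{d+1}$, $b\in\mathbb R$, be definable. There are $C\ge1$ and a definable family of nonempty finite sets $B_a$ such that, for $b\notin B_a$, the derivative $\partial_bz$ exists and*

$$C^{-1}\operatorname{dist}(b,B_a)\,\partial_bz(a,b)\in\mathcal A(t(a),z(a,b)).$$

*Proof.* For $\epsilon>0$, let $S_{a,\epsilon}$ be the set of $b$ at which $\partial_bz$ exists and $\epsilon\,\partial_bz\notin\mathcal A(t,z)$. For such $b$, choose definably points $y_j(a,\epsilon,b)$ for which (2) has no solution. For other $b$ put $y_j=0$.

Apply Lemma 3, with parameter $(a,\epsilon)$, to $E(t,y_j)-u$ and to the coordinates of $y_j$, $y_j-y_k$ and $y_j-x$. Let $B'_{a,\epsilon}$ be the union of the exceptional sets. Off this set the signs of the $y_{j,i}$ are locally constant, so $\partial_bE(t,y_j)=\langle\partial_by_j,G(t,y_j)\rangle$. If $\operatorname{dist}(b,B'_{a,\epsilon})\ge C\epsilon$, then $w_j=\epsilon\,\partial_by_j$ solves (2), so $b\notin S_{a,\epsilon}$. By uniform finiteness, $S_{a,\epsilon}$ has measure at most $C'\epsilon$, with $C'$ independent of $a$ and $\epsilon$.

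Let $\sigma(a,b)=\sup\{\epsilon\ge0:\epsilon\,\partial_bz\in\mathcal A(t,z)\}\in[0,\infty]$. Choose $B_a$ so that $z(a,\cdot)$ is $C^1$ and $\sigma(a,\cdot)$ is monotone on each complementary interval. If $\sigma(a,b)<\epsilon$, then $S_{a,\epsilon}$ contains an interval of length $\operatorname{dist}(b,B_a)$. Thus $\sigma(a,b)\ge\operatorname{dist}(b,B_a)/C'$. □

The first consequence will play the role of the KŁ inequality.

**Lemma 5.** *There are $C\ge1$ and $\gamma\in(0,1/2)$ such that, if $t^{-\gamma}\le|u|\le\gamma$, every $y\in K$ lies within distance $|u|^\gamma$ of a point $x$ with $(0,u/C)\in\mathcal A(t,x,u)$.*

*Proof.* Apply Lemma 4 to $z=(x,b)$ with parameter $(t,x)$, and let $C$ be twice its constant. For fixed $x$ and large $t$, the set $B_{t,x}$ is given by finitely many definable functions of $t$, each with a limit in $[-\infty,\infty]$. So for each sufficiently small $u\ne0$ we have $\operatorname{dist}(u,B_{t,x})\ge|u|/2$ for all large $t$, and then $(0,u/C)\in\mathcal A(t,x,u)$. Define

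$$\psi(t,u)=\min\Big\{1,\ \sup_{y\in K}\operatorname{dist}\big(y,\{x:(0,u/C)\in\mathcal A(t,x,u)\}\big)\Big\}.$$

Letting $x$ range over arbitrarily fine finite nets of $K$ shows that $\psi(\infty,u)\to0$ as $u\to0$. By (F1), $\psi(\infty,u)<|u|^{\gamma_1}$ for some $\gamma_1>0$ and all small $u\neq0$. The time after which $\psi(t,u)<|u|^{\gamma_1}$ is a finite definable function of $u$. It is therefore less than $|u|^{-1/\gamma_2}$ for some $\gamma_2>0$ and all small $u\ne0$. Take $\gamma\le\min\{\gamma_1,\gamma_2\}$ small. □

The second consequence provides admissible directions in any rescaling limit. Fix a free ultrafilter on $\mathbb N$. "Almost all $m$" and limits in $m$ refer to it.

**Lemma 6.** *Let $t_m\ge1$, $z_m\in\mathbb R^{d+1}$ and $S_m\in\mathbb R^{(d+1)\times(d+1)}$ be arbitrary sequences. Let $\mathcal J\subset\mathbb R$ be uncountable and $z:\mathcal J\to\mathbb R^{d+1}$ bounded and injective. Then there are $\alpha_j\downarrow\alpha$ in $\mathcal J$, a unit vector $e$, and $\sigma\in(0,1]$ such that*

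$$\frac{z(\alpha_j)-z(\alpha)}{|z(\alpha_j)-z(\alpha)|}\to e,\qquad\sigma S_me\in\mathcal A\big(t_m,z_m+S_mz(\alpha)\big)\ \text{ for almost all }m.$$

*Proof.* Among the definable sets containing uncountably many $z(\alpha)$, take one of least dimension $k\ge1$. We may assume it is a bounded $C^1$ cell $\phi(U)$, where $U\subset\mathbb R^k$ is open and $\phi$ is the inverse of a coordinate projection. Extend $\phi$ by zero.

For each $i\le k$, apply Lemma 4 to the curves $b_i\mapsto z'+S\phi(b)$, whose parameters are $t,z',S$ and the other coordinates of $b$. Let $B_m\subset\mathbb R^k$ consist of the $b$ for which some $b_i$ is exceptional when $(t,z',S)=(t_m,z_m,S_m)$. These sets belong to one definable family and have dimension less than $k$. By (F3), applied to their closures within a large cube, the set

$$B=\{b\in U:\lim\nolimits_m\operatorname{dist}(b,B_m)=0\}$$

is definable and has dimension less than $k$. By minimality of $k$, the set $\{(\alpha,z(\alpha)):z(\alpha)\in\phi(U\setminus B)\}$ is uncountable.

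One of its points is a limit of others with larger first coordinate. Indeed, otherwise each point would be the rightmost one in some rational box, and the set would be countable. This gives $\alpha_j\downarrow\alpha$ with $z(\alpha_j)\to z(\alpha)=\phi(b)$ inside the cell. Along a subsequence, the normalized secants converge to a linear combination $e$ of the $\partial_i\phi(b)$.

Since $b\notin B$, Lemma 4 gives $\sigma'>0$ with $\sigma'S_m\partial_i\phi(b)\in\mathcal A(t_m,z_m+S_m\phi(b))$ for all $i$ and almost all $m$. Convexity and symmetry finish the proof. □

Next we show that a direction admissible at time $s$ yields a test field on all of $[s,2s]$.

**Lemma 7.** *Let $M\in(0,\infty]$. There are $C$, $s_0$ and $\nu_s$, with $\nu_s=1$ if $M=\infty$ and $\nu_s=s^{-\gamma}$ for some $\gamma\in(0,1]$ otherwise, such that the following holds. If $s\ge s_0$, $(v,\omega)\in\mathcal A(s,x,u)$ and $|u|+|\omega|\le M$, then there is $W:[s,2s]\times K\to\mathbb R^d$ with*

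$$|W(t,y)-W(t',y')|\le C\big(|y-y'|+\nu_s|t-t'|/s\big),\tag{3}$$

$$|W_i(t,y)|\le|y_i|,\qquad|W(s,y)-v|\le|y-x|,\tag{4}$$

$$|\langle W(t,y),G(t,y)\rangle-\omega|\le|E(t,y)-u|+C\nu_s(1+|u|+|\omega|)(t-s)/s.\tag{5}$$

*Proof.* An *instance* at time $s$ consists of such data $(x,u,v,\omega)$ and $N$ points $(t_j,y_j)\in[s,2s]\times K$. Its *cost* is the infimum of the $\zeta>0$ for which there are values $w_j$ at these points that satisfy (4), satisfy (5) with $\zeta$ in place of $C\nu_s$, and obey

$$|w_j-w_k|\le|y_j-y_k|+\zeta|t_j-t_k|/s.$$

Let $\zeta(s)\in[0,\infty]$ be the supremum of the costs. Conditions (4) and (5) define a compact convex set at each point. By (F4), it therefore suffices to prove $\zeta(s)=O(\nu_s)$.

Choose, definably in the real variable $s$, an instance of cost at least $\frac12\min\{\zeta(s),s\}$. Each $t_j(s)\in[s,2s]$ is eventually continuous and strictly increasing. So $\bar y_j=y_j\circ t_j^{-1}$ is a definable curve in $K$ for large arguments. Choose definable $\bar w_j(t)$ solving (2) at time $t$ for the points $\bar y_j(t)$ and the data $(x,u,v,\omega)(t)$. These curves are bounded.

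For the instance at time $s$ put $w_j=\bar w_j(t_j(s))$. As $\bar y_j(t_j(s))=y_j(s)$, condition (4) holds. By (2) at time $t_j$ and (F1),

$$\begin{aligned}|w_j-w_k|&\le|y_j-y_k|+|\bar y_k(t_j)-\bar y_k(t_k)|+|\bar w_k(t_j)-\bar w_k(t_k)|\\&\le|y_j-y_k|+Cs^{-1-\gamma}|t_j-t_k|.\end{aligned}$$

Moreover,

$$|\langle w_j,G(t_j,y_j)\rangle-\omega(s)|\le|E(t_j,y_j)-u(s)|+|u(t_j)-u(s)|+|\omega(t_j)-\omega(s)|.$$

By (F1), the last two terms are at most $C(|u(s)|+|\omega(s)|)(t_j-s)/s$. If $M<\infty$ they are at most $Cs^{-\gamma}(t_j-s)/s$, after decreasing $\gamma$. The chosen instance thus has cost $O(\nu_s)$, which gives $\zeta(s)=O(\nu_s)$. □

### A.3 ESTIMATES ON WINDOWS

Write $E_k=E(k,\theta_k)$. Fix $M\in(0,\infty]$ with $M\ge3\sup_k|E_k|$, and take $\nu_s$ from Lemma 7. Fix $\kappa\in(0,1/2]$ with $1+2q\le-2\kappa$ and $|\mu'(t)|+|c'(t)|=O(t^{-1-2\kappa})$. Put $\beta=2/\kappa$.

A *window* is an integer interval $I=[s,t]$ with $s_0\le s<t\le2s$, where $s_0$ is large. Let $R_I$ be the maximum of $|E_k|$ on $I$, and let $\operatorname{osc}_I$ be the oscillation of $E_k$ on $I$. Define

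$$h_I=\sum_{k=s}^{t-1}\frac1k,\qquad\varepsilon_I=(h_I/s)^\kappa+\nu_s(1+R_I)h_I,\qquad O_I=\operatorname{osc}_I+\varepsilon_I,$$

$$V_I^\beta=\max_{s=k_0<\dots<k_m=t}\ \sum_i\big(|E_{k_{i+1}}-E_{k_i}|+\varepsilon_{[k_i,k_{i+1}]}\big)^\beta.$$

Then $V^\beta$ is superadditive and $V_I\ge\max\{\operatorname{osc}_I,\varepsilon_I\}$. From $\max\{1/s,(t-s)/(2s)\}\le h_I\le1$ and Assumption 3 we get

$$|n_t-n_s|^2+(\nu_sh_I)^2\le Ch_I\varepsilon_I,\qquad\varepsilon_J\le\varepsilon_I(h_J/h_I)^\kappa\quad\text{for }J\subset I.\tag{6}$$

Since $\frac k{k+1}E_{k+1}=E(k,\theta_{k+1})+O(k^{-2\kappa})$, Lemma 1 gives

$$\Delta E_k+k\big(\rho|\Delta\theta_k|^2+D_k\big)\le Ck^{-2\kappa}+|E_{k+1}|/k\le C\varepsilon_{[k,k+1]}.\tag{7}$$

The last step uses $\nu_k=1$ if $M=\infty$, and $|E_{k+1}|\le M$ otherwise. In particular,

$$|\Delta\theta_k|^2+D_k\le CV_{[k,k+1]}/k.\tag{8}$$

**Lemma 8.** *Let $I=[s,t]$ be a window and let $A\ge1$ satisfy*

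$$|\theta_l-\theta_k|^2\le Ah_JV_J\qquad\text{for all }J=[k,l]\subset I.\tag{9}$$

*Let $(v,\omega)\in\mathcal A(s,x,u)$ with $|u|+|\omega|\le3R_I$. Then for all such $J$, with $C$ independent of these choices,*

$$|\langle v,\theta_l-\theta_k\rangle+\omega h_J|\le C\Big[Ah_JV_J+|\theta_k-x|\sqrt{Ah_JV_J}+h_I\big(|E_k-u|+\varepsilon_I\big)+|v|\sqrt{h_I\varepsilon_I}\Big].$$

*Proof.* Take $W$ from Lemma 7, write $w_j=W(j,\theta_j)$, and set

$$a_j=(w_j,\langle w_j,\operatorname{sign}\theta_j\rangle),\qquad b_j=(\theta_j,n_j).$$

The iteration reads $\Delta\theta_j+\Delta\lambda_j\,g_j+\lambda_{j+1}\Delta g_j=-\tau\nabla\mathcal L(\theta_j)$. Pair it with $w_j$. Because $|w_{j,i}|\le|\theta_{j,i}|$, we obtain

$$\big|\langle a_j,\Delta b_j\rangle+j^{-1}\langle w_j,G(j,\theta_j)\rangle\big|\le D_j.$$

Summing, and using (5) and (8), gives

$$\Big|\sum_{j=k}^{l-1}\langle a_j,\Delta b_j\rangle+\omega h_J\Big|\le Ch_J\big(V_J+|E_k-u|+\varepsilon_I\big).\tag{10}$$

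By (3), (6) and (9), the increments of $a$ and $b$ over any $J'\subset I$ are at most $C\sqrt{Ah_{J'}V_{J'}}$. This includes the last component of $a$: if $\theta_{j,i}$ and $\theta_{j',i}$ have different signs, then $|w_{j,i}|+|w_{j',i}|\le|\theta_{j,i}-\theta_{j',i}|$.

We now apply the argument of Young (1936). By Hölder's inequality, $(hV)^{\beta/(\beta+1)}$ is superadditive. Any partition of $J$ into $m\ge2$ intervals therefore has two adjacent ones whose union $J'$ satisfies

$$h_{J'}V_{J'}\le\Big(\frac2{m-1}\Big)^{1+1/\beta}h_JV_J.$$

Merging them changes the left-point sum by the inner product of an increment of $a$ and an increment of $b$, hence by at most $CAh_{J'}V_{J'}$. Merging until one interval remains yields

$$\Big|\sum_{j=k}^{l-1}\langle a_j,\Delta b_j\rangle-\langle a_k,b_l-b_k\rangle\Big|\le CAh_JV_J.\tag{11}$$

Finally, $|w_k-v|\le|\theta_k-x|+C\sqrt{h_I\varepsilon_I}$ by (3), (4) and (6), and

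$$|\langle a_k,b_l-b_k\rangle-\langle v,\theta_l-\theta_k\rangle|\le C|w_k-v|\sqrt{Ah_JV_J}+C|v|\sqrt{h_I\varepsilon_I}.$$

Combine this with (10), (11) and $\sqrt{h_I\varepsilon_I}\sqrt{Ah_JV_J}\le h_I\varepsilon_I+Ah_JV_J$. □

**Lemma 9.** *There is $C$ such that every window $I=[s,t]$ satisfies:*

*(i) $E_t-E_s\le C\varepsilon_I$.*

*(ii) $\max_{k\in I}|\theta_k-\theta_s|^2\le Ch_IO_I$.*

*(iii) If $(0,\omega)\in\mathcal A(s,x,E_s)$ and $|\omega|\le|E_s|$, then $|\omega|\le C\big(O_I+|\theta_s-x|\sqrt{O_I/h_I}\big)$.*

*Proof.* **A variation bound.** We first show that

$$Q\ge O_I\ \text{ and }\ E_l-E_k\le Q(h_J/h_I)^\kappa\ \text{ for all }J=[k,l]\subset I\quad\Longrightarrow\quad V_I\le CQ.\tag{12}$$

Take $m$ non-overlapping subintervals and complete them to a partition with at most $2m+1$ members. By concavity, the positive increments of $E$ over this partition sum to at most $Q(2m+1)^{1-\kappa}$. The negative ones exceed this in absolute sum by at most $Q$. By (6), the $\varepsilon$'s of the $m$ intervals sum to at most $Qm^{1-\kappa}$. So in any partition, the $m$-th largest of the numbers $|E_{k_{i+1}}-E_{k_i}|+\varepsilon_{[k_i,k_{i+1}]}$ is at most $CQm^{-\kappa}$. As $\kappa\beta=2$, this proves (12).

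**Two extremal sequences.** We claim that (9) holds with a single $A$ for all windows, and that (i) holds. Suppose otherwise. We obtain windows $I_m$ as follows, suppressing the index $m$.

*First case: no single $A$ works.* Choose windows with $A:=|\theta_t-\theta_s|^2/(h_IV_I)\to\infty$. Replace each by a subwindow maximizing this ratio, so that (9) holds. Put $Q=0$.

*Second case: a single $A$ works but (i) fails.* Choose windows with $Q:=E_t-E_s$ and $Q/\varepsilon_I\to\infty$, again maximizing the ratio over subwindows. By (6),

$$E_l-E_k\le Q(h_J/h_I)^\kappa\qquad\text{for all }J=[k,l]\subset I.\tag{13}$$

Applying this to $[s,k]$ and $[k,t]$ gives $E_s\le E_k\le E_t$. Hence $Q\le V_I\le CQ$ by (12), used with $2Q$.

**Rescaling.** In both cases put $r=\sqrt{Ah_IV_I}$ and $X_k=(\theta_k-\theta_s)/r$. Then $|X_k|\le1$ and $h_I\varepsilon_I/r^2\to0$. In the first case put $U_k=0$ and $P_k=\langle X_k,X_t\rangle$. In the second put $U_k=P_k=(E_k-E_s)/Q$. We have $P_s=0$ and $P_t=1$. The largest upward step of $P$ tends to zero, by (8) in the first case and by (7) in the second.

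For $\alpha\in(0,1)$, let $k(\alpha)$ be the first index with $P_k\ge\alpha$. Define

$$z(\alpha)=(X(\alpha),U(\alpha))=\lim_m(X_{k(\alpha)},U_{k(\alpha)}),$$

$$T(\alpha)=\lim_m\frac{h_{[s,k(\alpha)]}}{h_I},\qquad\Omega(\alpha)=\lim_m\frac{V_{[s,k(\alpha)]}^\beta}{V_I^\beta}.$$

Since $P_{k(\alpha)}\to\alpha$, we have $|z(\alpha')-z(\alpha)|\ge|\alpha'-\alpha|$. The functions $T$ and $\Omega$ are monotone, so both have finite derivatives on an uncountable set $\mathcal J$.

Apply Lemma 6 to this set, with times $s$, base points $(\theta_s,E_s)$ and matrices $\operatorname{diag}(r,\dots,r,Q)$. It gives $\alpha_j\downarrow\alpha$, $\sigma$, and $e=(e',e'')\in\mathbb R^d\times\mathbb R$. For fixed $j$ and almost all $m$, Lemma 8 applies with

$$J=[k(\alpha),k(\alpha_j)],\quad x=\theta_s+rX(\alpha),\quad u=E_s+QU(\alpha),\quad(v,\omega)=\sigma(re',Qe'').$$

Indeed, $|u|\le R_I$ and $|\omega|\le2R_I$.

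Divide its conclusion by $r^2$ and take the limit in $m$. Only the first term on the right survives. To see this, note that $|\theta_{k(\alpha)}-x|/r\to0$. Also, $h_I|E_{k(\alpha)}-u|/r^2$ is at most $1/A$ in the first case and at most $|U_{k(\alpha)}-U(\alpha)|$ in the second. With $T_j=T(\alpha_j)-T(\alpha)$ and $\vartheta=\lim_mQ/(AV_I)$, we obtain

$$\sigma\big|\langle e',X(\alpha_j)-X(\alpha)\rangle+\vartheta e''T_j\big|\le CT_j\big(\Omega(\alpha_j)-\Omega(\alpha)\big)^{1/\beta}.\tag{14}$$

**The contradiction.** In the first case $e''=0$. In the second, $U(\alpha)=\alpha$, so $e''\ge0$. Moreover,

$$T_j=O(\alpha_j-\alpha)=O(|z(\alpha_j)-z(\alpha)|).$$

Dividing (14) by $|z(\alpha_j)-z(\alpha)|$ and letting $j\to\infty$ therefore gives $|e'|^2\le0$. In the first case this contradicts $|e|=1$. In the second it gives $e''=1$, while $\vartheta>0$ and $T_j\ge(\alpha_j-\alpha)^{1/\kappa}>0$ by (13). Dividing (14) by $T_j$ then gives $\sigma\vartheta\le0$, a contradiction.

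The claim is proved. By (i), (6) and (12), every window satisfies $V_I\le CO_I$. Now (9) gives (ii), and Lemma 8 with $J=I$ gives (iii). □

### A.4 CONVERGENCE OF THE ITERATES

*Proof of Lemma 2.* **Candidate levels.** Apply Lemma 4 with $c=0$ to $z=(0,b)$, with parameter $t$. For large $t$, the elements of $B_t/(\tau t)$ are the values of finitely many definable functions. Add the two constants $\pm(1+\sup_{t\ge1,\,y\in K}F(t,y))$, and delete the functions that eventually lie outside the interval between them. Among functions that differ by $O(1/t)$, keep only one.

This leaves bounded definable $c_0<\dots<c_m$ with $t(c_{i+1}-c_i)\to\infty$; their values for small $t$ are immaterial. Let $E^i$ be the energy associated with $c_i$. Then $E^0_t\to+\infty$ and $E^m_t\to-\infty$. The number $H_s=\min_i|E^i_s|$ satisfies $\operatorname{dist}(\tau sF(s,\theta_s),B_s)\ge H_s-C$. So if $H_s=|E_s^i|$ is large, then $(0,H_s/C)\in\mathcal A(s,0,E^i_s)$ for $c=c_i$.

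**Descent away from these levels.** We claim that there are $\eta\in(0,1/2)$ and $C$ with the following property. If $H_*$ and $s$ are large and $H:=H_s=|E^i_s|\ge H_*$, then some window $[s,s']$ satisfies

$$h_{[s,s']}\le C/H,\qquad E^i_{s'}\le E^i_s-\eta H,\qquad\max_{s\le k\le s'}E^i_k\le E^i_s+\eta H.\tag{15}$$

We use A.3 with $c=c_i$ and $M=\infty$. Since $|E^i_k|\le Ck$, we have $1/s\le C/H$, and $\Delta E^i_k\le C$ by (7). Let $I$ be the shortest window starting at $s$ with $h_I\ge1/H$. Then $h_I\le C/H$.

If $|E^i_k-E^i_s|\le\eta H$ throughout $I$, then $\varepsilon_I\le C$ and $O_I\le2\eta H+C$. But Lemma 9(iii) gives $H\le C(O_I+\sqrt{O_IH})$, which is impossible for small $\eta$ and large $H$. So there is a first $s'\in I$ with $|E^i_{s'}-E^i_s|>\eta H$. If this exit were upward, then $R_{[s,s']}\le2H+C$ and $\varepsilon_{[s,s']}\le C$. Lemma 9(i) would give $\eta H\le C$, which fails for large $H_*$. This proves (15).

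**Selecting a level.** Fix $i<m$ and let $\Gamma_t=E^i_t-E^{i+1}_t=\tau t(c_{i+1}(t)-c_i(t))$. This function is eventually increasing and tends to infinity. By (F1), $\Gamma_{s'}\le\Gamma_s\exp(Ch_{[s,s']})$. We show that $E^i$ is bounded above or $E^{i+1}$ is bounded below.

*First case: $E^i_s\le\Gamma_s/2$ for arbitrarily large $s$.* Start at such a time with $\Gamma_s\ge4H_*$. If $E^i_s<H_*$, move to $s+1$, where $E^i\le2H_*$. Otherwise $H_s=E^i_s$, and we move to the time $s'$ of (15), where $E^i$ is smaller. Both moves preserve $E^i\le\Gamma/2$, so they can be repeated forever. By the last inequality in (15), $E^i$ is bounded above at the intermediate times as well.

*Second case: $Y_s:=-E^{i+1}_s<\Gamma_s/2$ for all large $s$.* If $Y_s\ge H_*$ at a large time, then $H_s=Y_s$. For large $H_*$, (15) gives $Y_{s'}\ge(1+\eta)Y_s$ and $\Gamma_{s'}\le(1+\eta/2)\Gamma_s$. Iterating contradicts $Y<\Gamma/2$. So $E^{i+1}$ is bounded below.

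Now take the least $i$ for which $E^i$ is bounded above. Then $i\ge1$, and the dichotomy for $i-1$ shows that $E^i$ is bounded.

We can therefore use A.3 with $c=c_i$ and $M<\infty$, in which case $\varepsilon_{[s,t]}\le Cs^{-\delta}$ for some $\delta>0$. Summing Lemma 9(i) over dyadic windows gives $E_t\le E_s+Cs^{-\delta}$ for all $t>s$. Hence $E_t$ has a limit $E_\infty$. Replace $c(t)$ by $c(t)+E_\infty/(\tau t)$, so that $E_t\to0$, and apply A.3 to this function, decreasing $\delta$ if necessary. Lemma 9(i) on $[s,k]$ and $[k,t]$ gives

$$O_{[s,t]}\le E_s-E_t+Cs^{-\delta}.\tag{16}$$

Together with Lemma 9(ii), this proves Lemma 2. □

We use the following standard summation step. Suppose that $o_j>0$, $r_j=\sum_{i\ge j}o_i<\infty$, $0<\gamma<1/2$, and $r_j^{2-2\gamma}\le Co_j$ for large $j$. Then

$$\sum_{i\ge j}\sqrt{o_i}\le Cr_j^\gamma=O(j^{-\gamma}).\tag{17}$$

Indeed, $\sqrt{o_j}\le Co_jr_j^{\gamma-1}\le C(r_j^\gamma-r_{j+1}^\gamma)$ by concavity, and $1/r_{j+1}-1/r_j\ge o_j/r_j^2\ge1/C$.

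*Proof of Theorem 1.* Take $c$ from Lemma 2 and $\gamma$ from Lemma 5, and assume $\delta\le\gamma$. For large $j$ put

$$I_j=[2^j,2^{j+1}],\qquad u_j=E_{2^j},\qquad o_j=O_{I_j}+2^{-j\delta}.$$

Note that $1/2\le h_{I_j}\le1$. If $|u_j|\ge2^{-j\gamma}$, then Lemmas 5 and 9(iii) give $|u_j|\le C(o_j+|u_j|^\gamma\sqrt{o_j})$. Otherwise $|u_j|\le o_j$. In both cases $|u_j|^{2-2\gamma}\le Co_j$.

By (16), $r_j=\sum_{i\ge j}o_i\le u_j+C2^{-j\delta}$, so $r_j^{2-2\gamma}\le Co_j$. By Lemma 9(ii), the iterates on $I_j$ have diameter at most $C\sqrt{o_j}$. Now (17) gives convergence at the stated rate.

Summing Assumption 3 over dyadic windows shows that $n_t$ is bounded, so $\lambda_t/t\to\tau\mu_\infty$. By (1), $p_t/t\to-\tau\nabla\mathcal L(\theta_\infty)$. Divide $p_t=\theta_t+\lambda_tg_t$ by $t$ and pass to a subsequence along which $g_t$ converges. Its limit lies in $\partial|\cdot|_1(\theta_\infty)$, which proves the inclusion.

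Finally, let $\lambda_t=\ell(t)+O(t^q)$. If $\ell$ is eventually nondecreasing, take $\mu(t)=(\ell(t+1)-\ell(t))/\tau$ for large $t$, and $\mu(t)=0$ before. This is bounded by (F1). Otherwise $\ell$ is eventually decreasing, and it is bounded below because $\lambda_t>0$. Then (F1) gives $\gamma'>0$ with $|\ell(t)-\ell(s)|\le Cs^{-1/2-\gamma'}\sqrt{t-s}$ for $s<t\le2s$. So Assumption 3 holds with $\mu=0$ and exponent $\max\{q,-1/2-\gamma'\}$. □

### A.5 PROOF OF THEOREM 2

We use the tail-sum device familiar from Huang & Takáč (2001) and Li et al. (2023). Put $\xi_{t+1}=(\theta_{t+1},g_t)$ and $a_t=|\Delta\theta_t|$. Lemmas 6–10 of Anonymous (2027) require of the threshold only that it converges and has square-summable increments. They show that $\mathcal F(\xi_t)$ has a limit $\mathcal F_\infty$ and that, for each small $\gamma>0$ and all large $t$,

$$\mathcal F(\xi_{t+1})+(1/\tau-L/2)a_t^2\le\mathcal F(\xi_t)+Ct^qa_t,$$

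$$(\mathcal F(\xi_{t+1})-\mathcal F_\infty)_+^{1-\gamma}\le C\operatorname{dist}(0,\partial\mathcal F(\xi_{t+1}))\le C(a_t+t^q).$$

Let $o_t=a_t^2+t^{2q}$ and $r_t=\sum_{k\ge t}o_k$. In the first inequality, bound $Ct^qa_t$ by half the quadratic term plus $Ct^{2q}$, and sum. This gives

$$r_{t+1}\le C\big((\mathcal F(\xi_{t+1})-\mathcal F_\infty)_++t^{2q+1}\big).$$

Since $q<-1$, we can choose $\gamma<1/2$ so small that $(2q+1)(1-\gamma)\le q$. Then $r_t^{1-\gamma}\le o_t^{1-\gamma}+r_{t+1}^{1-\gamma}\le C\sqrt{o_t}$. By (17), $\sum a_t<\infty$, so the iterates converge. The sequence $p_t$ is bounded and $p_t/t\to-\tau\nabla\mathcal L(\theta_\infty)$, so the limit is stationary. □

## B PROOF OF PROPOSITION 1

Use the orthonormal coordinates

$$\theta=(10,10)+x\,\frac{(1,-1)}{\sqrt2}+y\,\frac{(1,1)}{\sqrt2}.$$

In the open positive quadrant, $p_t=\theta_t+\lambda_t(1,1)$. Hence any choice of $(y_t)$ gives a run of (1) through

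$$x_{t+1}=x_t-\tau\partial_x\mathcal L(\theta_t),\qquad\lambda_t=1-\frac1{\sqrt2}\Big(y_t+\tau\sum_{k<t}\partial_y\mathcal L(\theta_k)\Big),\tag{18}$$

provided that $\theta_t$ stays in the quadrant and $\lambda_t>0$.

We start at $x_0=0$ and divide time into groups of equal length, numbered $m\ge m_0$ with $m_0$ large. We arrange the following in group $m$:

- The values $y_t$ and $\partial_y\mathcal L(\theta_t)$ are $O(m^q)$, and the latter sum to zero.
- Each step of $x$ is $O(1/m)$.
- The net displacement of $x$ is at least $\tau/(Cm)$, in a direction of our choice.

Then (18) gives $\lambda_t=1+O(t^q)>0$. Since $\sum1/m=\infty$, we can drive $x$ alternately above $1/20$ and below $-1/20$ forever, while $|x|\le1/10$. Such a run does not converge.

**Part (a).** Let $\chi:\mathbb R^2\to[0,1]$ be a semi-algebraic $C^2$ function, supported in $(-1,1)^2$ and equal to $1$ on $[-1/2,1/2]^2$. The loss

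$$\mathcal L=\tfrac12\chi\cdot(y^2+xy|y|)+(1-\chi)(x^2+y^2)$$

is semi-algebraic and satisfies Assumption 1. Where $|x|,|y|<1/2$,

$$u:=\partial_y\mathcal L=(1+x\operatorname{sign}y)\,y,\qquad\partial_x\mathcal L=\frac{u|u|}{2(1+x\operatorname{sign}u)^2}.$$

Use groups of three steps, and choose $y_t$ so that $u$ takes the values $\pm(2,-1,-1)/\sqrt m$. The sum of $\pm\partial_x\mathcal L$ over the group is at least

$$\frac1{2m}\Big(\frac4{1.1^2}-\frac2{0.9^2}\Big)>\frac{0.4}m.$$

All three requirements hold with $q=-1/2$.

**Part (b).** Take $\chi_1\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and $\chi_2\in C_c^\infty(1,2)$ equal to $1$ on $[5/4,7/4]$. For small $b>0$ let

$$\mathcal L=\tfrac12y^2+\tfrac12(|x|-1)_+^2+\Psi,\qquad\Psi=b\,\chi_1(x)\sum_{j\ge0}4^{-j}\chi_2(2^jy)\sin\big(2^j(x+4\pi y)\big).$$

The summands have disjoint supports, and $\Psi=0$ for $y\le0$. For $y>0$,

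$$|\Psi|\le Cby^2,\qquad|\nabla\Psi|\le Cby,\qquad|\nabla^2\Psi|\le Cb.$$

So for small $b$ the loss satisfies Assumption 1, $|\partial_y\mathcal L-y|\le|y|/2$, and $\mathcal L\le C|\nabla\mathcal L|^2$.

We check (KŁ). The support of $\Psi$ is a compact subset of the open positive quadrant. Off this support, $\mathcal F$ is locally semi-algebraic and lower semicontinuous, so (KŁ) holds there (see Attouch et al., 2013). Inside the quadrant,

$$\mathcal F=\mathcal L+\tau^{-1}\sum_i\theta_i(1-g_i)\qquad\text{for }|g|_\infty\le1.$$

If some $g_i<1$, the $g_i$-component of every subgradient is at most $-\theta_i/\tau$, which is locally bounded away from zero. If $g=(1,1)$, then $0\le\mathcal F=\mathcal L\le C|\nabla\mathcal L|^2\le C\operatorname{dist}(0,\partial\mathcal F)^2$. As $\mathcal F\ge0$ everywhere, (KŁ) holds in the quadrant with exponent $1/2$.

Use groups of two steps, and in group $m$ take $j$ with $1/(2m)<2^{-j}\le1/m$. As $y$ runs through $2^{-j}[5/4,7/4]$, the phase of the sine covers a full period. In the first step we can therefore choose $y$ in this interval with $\partial_x\mathcal L=\pm b2^{-j}$. Let $u>0$ be the resulting value of $\partial_y\mathcal L$. In the second step choose $y=-u$, where $\partial_y\mathcal L=-u$ and $\partial_x\mathcal L=0$. All three requirements hold with $q=-1$. □
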